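# Short proofs of optimality conditions for super efficient solutions of set-valued problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Short proofs are given for the optimality conditions of Oveisiha and Zafarani for super efficiency. The sufficient condition concerns $K$-preinvex maps on invex sets in Banach spaces, with a kernel continuous in its second argument. It is proved from the definitions, with a global conclusion and an explicit constant. The necessary conditions concern $\psi$-super minimizers, with $\psi'(0)>0$, of Lipschitz-like maps with closed data in Asplund spaces. They follow from one convex penalty and the fuzzy sum rule, without coderivative calculus.

**Keywords:** Super minimizers; $K$-preinvex maps; Normal coderivative; Exact penalization; Set-valued optimization

## 1 Introduction

Super efficiency, a strong form of proper efficiency due to Borwein and Zhuang [5], has been approached in several ways for set-valued problems. Rong and Wu [16] described it by scalarization and duality for cone-convexlike maps. Bao and Mordukhovich [3] found necessary conditions in terms of coderivatives, and Ha [12] treated it together with other solution concepts in a common framework. For general preferences, Cuong, Kruger and Thao [7] streamlined the derivation of approximate multiplier rules from an extremal principle. Penalization in the sense of Clarke [6] gives another route to such rules; see, e.g. [1, 9].

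Oveisiha and Zafarani [15] proved two main results on this subject. The first, [15, Theorem 4.3], says that a multiplier rule is sufficient for super minimality under preinvexity, when the kernel is continuous in its second argument. Its proof applies a lemma on normals to invex sets twice. It then uses a scalarization lemma, for which the reader is asked to adapt an argument of [13].

The second, [15, Theorem 4.5], is a necessary condition for $\psi$-super minimizers of Lipschitz-like maps in Asplund spaces. Its proof combines four tools: a difference rule for Fréchet subgradients, the limiting sum rule, the subdifferential of a composed distance function, and a formula for the coderivative of a restricted map. We know of no other proofs of these two theorems.

Here both results are obtained from one observation: the multiplier rule says that the product of a graph and the constraint set has a normal of the form $(x^*,-y^*,-x^*)$. For sufficiency, we evaluate this normal on one direction, and $x^*$ cancels. For necessity, we produce the normal by minimizing a convex function on the product. No result of [15] is used and no assumption is added. The companion Theorems 4.4, 4.6, 4.9 and 4.10 of [15] follow as well. The results on invariant monotonicity in [15, Section 3] are not considered.

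Section 2 fixes the notation and states the facts that we quote. Section 3 proves the sufficient conditions, and Section 4 the necessary ones. The sources of the individual steps are given in Remarks 3.1 and 4.2.

## 2 Preliminaries

Throughout, $X$ and $Y$ are real Banach spaces, products carry the sum norm, and $\mathbb B_Y$ is the closed unit ball of $Y$. The space $Y$ is ordered by a closed convex cone $K\ne Y$, and
$$K^+:=\{y^*\in Y^*\mid \langle y^*,k\rangle\ge0\ \text{ for all } k\in K\}.$$
For $F:X\rightrightarrows Y$, put $\mathcal E_F(x):=F(x)+K$ and $\operatorname{epi}F:=\operatorname{gr}\mathcal E_F$. A map given only on a subset of $X$ is extended by empty values. We study the problem
$$\text{minimize } F(x)\quad\text{subject to } x\in\Omega\subset X \tag{2.1}$$
at a fixed pair $(\bar x,\bar y)$ with $\bar x\in\Omega$ and $\bar y\in F(\bar x)$.

**Definition 2.1.** [2, 14] Let $S$ be a subset of a Banach space $Z$, $z\in S$ and $\varepsilon\ge0$. Put
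$$\widehat N_\varepsilon(z;S):=\Big\{z^*\in Z^*\ \Big|\ \limsup_{S\ni z'\to z}\frac{\langle z^*,z'-z\rangle}{\|z'-z\|}\le\varepsilon\Big\},\qquad \widehat N:=\widehat N_0 .$$
The limiting normal cone $N(\bar z;S)$ consists of the weak\* limits of sequences $z_n^*\in\widehat N_{\varepsilon_n}(z_n;S)$, where $z_n\to\bar z$ in $S$ and $\varepsilon_n\to0$. For $G:X\rightrightarrows Y$ with $\bar y\in G(\bar x)$, and for an extended-real-valued function $f$ finite at $\bar x$, set
$$D_N^*G(\bar x,\bar y)(y^*):=\{x^*\mid (x^*,-y^*)\in N((\bar x,\bar y);\operatorname{gr}G)\},$$
$$\partial_Mf(\bar x):=\{x^*\mid (x^*,-1)\in N((\bar x,f(\bar x));\operatorname{epi}f)\}.$$
The normal subdifferential of $F$ is $\partial F(\bar x,\bar y)(y^*):=D_N^*\mathcal E_F(\bar x,\bar y)(y^*)$.

A pair is $\varepsilon$-normal to a product of two sets exactly when each component is $\varepsilon$-normal to its factor. To see this, fix one variable for the first implication, and add the two defining inequalities for the converse. Hence $N$ also splits over products. With
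$$S:=\operatorname{gr}G\times\Omega,\qquad \bar z:=(\bar x,\bar y,\bar x),$$
we obtain
$$0\in D_N^*G(\bar x,\bar y)(y^*)+N(\bar x;\Omega)\iff (x^*,-y^*,-x^*)\in N(\bar z;S)\ \text{ for some } x^*\in X^*. \tag{2.2}$$

**Definition 2.2.** [13, 15] Let a kernel $\eta:X\times X\to X$ be given. The set $\Omega$ is *invex* if $u+t\eta(x,u)\in\Omega$ whenever $x,u\in\Omega$ and $t\in[0,1]$. The map $F$ is *$K$-preinvex* if
$$tF(x)+(1-t)F(u)\subset F(u+t\eta(x,u))+K\qquad (x,u\in\operatorname{dom}F,\ t\in[0,1]).$$

**Definition 2.3.** [14] A map $G$ is *Lipschitz-like* around $(\bar x,\bar y)\in\operatorname{gr}G$, with constant $\ell\ge0$, if for some neighborhoods $U$ of $\bar x$ and $W$ of $\bar y$,
$$G(x)\cap W\subset G(u)+\ell\|x-u\|\mathbb B_Y\qquad(x,u\in U).$$

Asplund spaces appear only in Section 4. Finite products of them are Asplund, and we need two further standard properties. The second is Fabian's fuzzy sum rule, for a convex function and an indicator function.

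**Theorem 2.1.** ([10]; see [14, Section 2.2 and Theorem 2.33(b)]) *Let $Z$ be an Asplund space.*

*(a) Every bounded sequence in $Z^*$ has a weak\* convergent subsequence.*

*(b) Let $q:Z\to\mathbb R$ be convex and Lipschitz, and let $\bar z$ be a local minimizer of $q$ on a set $S$ that is closed around $\bar z$. For every $\varepsilon>0$ there are $z\in S$ with $\|z-\bar z\|\le\varepsilon$ and a subgradient $w^*$ of $q$, at some point of $Z$, such that*
$$-w^*\in\widehat N(z;S)+\varepsilon\mathbb B_{Z^*}\subset\widehat N_\varepsilon(z;S).$$

## 3 Super minimizers of K-preinvex maps

In this section we prove the sufficient conditions. Only the Hahn–Banach and uniform boundedness theorems are needed.

**Definition 3.1.** [3, 5] A point $\bar y\in A\subset Y$ is *super minimal* in $A$, with constant $M>0$, if
$$\operatorname{cl}[\operatorname{cone}(A-\bar y)]\cap(\mathbb B_Y-K)\subset M\mathbb B_Y .$$
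The pair $(\bar x,\bar y)$ is a *local super minimizer* of (2.1) if this holds for some $M$ and $A=F(\Omega\cap U)$, where $U$ is a neighborhood of $\bar x$.

The next theorem contains [15, Theorem 4.3]. It allows $U=X$, and it does not require $\Omega$ or $\operatorname{gr}F$ to be closed.

**Theorem 3.1.** *Let $\Omega$ be invex and $F$ be $K$-preinvex with respect to $\eta$, where $\eta(x,\cdot)$ is continuous at $\bar x$ for each $x\in\Omega$. Suppose that $y^*\in\operatorname{int}K^+$ satisfies*
$$0\in\partial F(\bar x,\bar y)(y^*)+N(\bar x;\Omega),$$
*and choose $\delta>0$ with $y^*+\delta\mathbb B_{Y^*}\subset K^+$. Then*
$$\langle y^*,y-\bar y\rangle\ge0\qquad\text{for all } y\in F(\Omega), \tag{3.1}$$
*and $\bar y$ is super minimal in $F(\Omega)$ with constant $1+\|y^*\|/\delta$. In particular, $(\bar x,\bar y)$ is a local super minimizer of (2.1).*

*Proof.* Fix $x\in\Omega$ and $y\in F(x)$. For $z=(a,b,u)$ in $S=\operatorname{epi}F\times\Omega$, put
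$$V(z):=(\eta(x,a),\ y-b,\ \eta(x,u)).$$
By Definition 2.2, $z+tV(z)\in S$ for all $t\in[0,1]$. Letting $t\downarrow0$ gives $\langle z^*,V(z)\rangle\le\varepsilon\|V(z)\|$ for every $z^*\in\widehat N_\varepsilon(z;S)$. Since $V$ is continuous at $\bar z$ and weak\* convergent sequences are bounded, $\langle z^*,V(\bar z)\rangle\le0$ for every $z^*\in N(\bar z;S)$. For the normal supplied by (2.2), this reads
$$\langle x^*,\eta(x,\bar x)\rangle-\langle y^*,y-\bar y\rangle-\langle x^*,\eta(x,\bar x)\rangle\le0,$$
which is (3.1).

Now let $v\in\operatorname{cl}[\operatorname{cone}(F(\Omega)-\bar y)]$ have the form $v=w-k$, with $w\in\mathbb B_Y$ and $k\in K$. Take $v^*\in\mathbb B_{Y^*}$ with $\langle v^*,v\rangle=\|v\|$. We have $\langle y^*,v\rangle\ge0$ by (3.1), and $y^*+\delta v^*\in K^+$. Therefore
$$\delta\|v\|\le\langle y^*+\delta v^*,v\rangle\le\langle y^*+\delta v^*,w\rangle\le\|y^*\|+\delta.\qquad\square$$

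**Remark 3.1.** Testing $\varepsilon$-normals along segments is the idea of [14, Propositions 1.3 and 1.5] and [15, Lemma 2.7]. On the product set it is needed only once. The principle that a minimizer of a functional in $\operatorname{int}K^+$ is super efficient goes back to [5]. The last display proves it directly, with no convexity of the image set, and replaces [15, Lemma 4.2] together with its appeal to [13].

We next obtain [15, Theorem 4.4], without its upper semicontinuity hypothesis. Attainment of the infimum below is a standing assumption in [15].

**Corollary 3.2.** *Let $\Omega$, $F$ and $\eta$ be as in Theorem 3.1, and let $y^*\in\operatorname{int}K^+$. Suppose that the infimum $f(x):=\inf\{\langle y^*,y\rangle\mid y\in F(x)\}$ is attained for each $x\in\operatorname{dom}F$, and that*
$$0\in\partial_Mf(\bar x)+N(\bar x;\Omega).$$
*Then every $\bar y\in F(\bar x)$ with $\langle y^*,\bar y\rangle=f(\bar x)$ is super minimal in $F(\Omega)$.*

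*Proof.* The map $y^*\circ F:X\rightrightarrows\mathbb R$ is $\mathbb R_+$-preinvex, and its epigraph is $\operatorname{epi}f$. Theorem 3.1, applied to this map with multiplier $1$, gives (3.1). The second paragraph of the preceding proof then applies unchanged. $\square$

**Example 3.1.** The constant in Theorem 3.1 cannot be lowered in general. Take $X=\Omega=\mathbb R$, $\eta(x,u)=x-u$, $Y=\mathbb R^2$ with the sum norm, and $K=\mathbb R_+\times\{0\}$. For $0<\delta\le1$, put
$$v=(-1/\delta,1),\qquad F(x)=\{xv\},\qquad y^*=(\delta,1).$$
Then $\|y^*\|=1$, $y^*+\delta\mathbb B_{Y^*}\subset K^+$, and $(0,-y^*)$ is normal to $\operatorname{epi}F$ at the origin. So the theorem applies there. The vector $v\in F(\Omega)\cap(\mathbb B_Y-K)$ has norm exactly $1+1/\delta$.

## 4 Necessary conditions for ψ-super minimizers

In this section we construct the normal in (2.2) from minimality. Let $\psi:[0,+\infty[\,\to\mathbb R$ be nondecreasing and vanish exactly at $0$. Write $\Delta(y,A):=d(y,A)-d(y,Y\setminus A)$.

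**Definition 4.1.** [15] The pair $(\bar x,\bar y)$ is a *local $\psi$-super minimizer* of (2.1), with constant $\alpha>0$, if for some neighborhood $U$ of $\bar x$,
$$\Delta(y-\bar y,-K)\ge\alpha\psi(d(y,F(\bar x)))\qquad\text{for all } y\in F(\Omega\cap U).$$

We begin with a penalization lemma. Inequalities between functions are meant pointwise.

**Lemma 4.1.** *Let $X,Y$ be Asplund spaces and $\Omega$ be closed. Let $G:X\rightrightarrows Y$ be Lipschitz-like, with locally closed graph, around $(\bar x,\bar y)\in\operatorname{gr}G$. Let $p:Y\to\mathbb R$ be continuous and sublinear. Suppose that, for each $\varepsilon>0$,*
$$p(v-\bar y)+\varepsilon\|v-\bar y\|\ge0 \tag{4.1}$$
*for all $(u,v)\in\operatorname{gr}G$ sufficiently near $(\bar x,\bar y)$ with $u\in\Omega$. Then there is $y^*\in Y^*$ such that $y^*\le p$ and*
$$0\in D_N^*G(\bar x,\bar y)(y^*)+N(\bar x;\Omega).$$

*Proof.* Let $c$ be a Lipschitz constant of $p$, and let $\ell$ be as in Definition 2.3. For $0\le\varepsilon\le1$, define the sublinear function
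$$q_\varepsilon(x,y,u):=p(y)+\varepsilon\|y\|+(c+1)\ell\|x-u\|.$$
For $z=(x,y,u)\in S=\operatorname{gr}G\times\Omega$ near $\bar z$, choose $v\in G(u)$ with $\|v-y\|\le\ell\|x-u\|$. Then $(u,v)\to(\bar x,\bar y)$ as $z\to\bar z$. So, for fixed $0<\varepsilon\le 1$ and $z\in S$ near enough to $\bar z$,
$$q_\varepsilon(z-\bar z)\ge p(v-\bar y)+\varepsilon\|v-\bar y\|\ge0.$$
Thus $\bar z$ is a local minimizer of $q_\varepsilon(\cdot-\bar z)$ on $S$.

Every subgradient of a sublinear function is dominated by that function. Hence Theorem 2.1(b) gives $z_n\to\bar z$ in $S$ and $w_n^*\le q_{1/n}$ with $-w_n^*\in\widehat N_{1/n}(z_n;S)$. The sequence $(w_n^*)$ is bounded, because $w_n^*\le q_1$. By Theorem 2.1(a), a subsequence converges weak\* to some $w^*\le q_0$, and $-w^*\in N(\bar z;S)$.

Since $q_0(x,0,x)=0$ and $q_0(0,y,0)=p(y)$ for all $x$ and $y$, we have $w^*=(-x^*,y^*,x^*)$ with $y^*\le p$. Now apply (2.2). $\square$

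The following is [15, Theorem 4.5].

**Theorem 4.2.** (Coderivative form) *Let $X,Y$ be Asplund spaces, $\Omega$ be closed, and $F$ be Lipschitz-like, with locally closed graph, around $(\bar x,\bar y)$. Let $\psi$ have a finite right derivative $\psi'(0)>0$, and let $(\bar x,\bar y)$ be a local $\psi$-super minimizer of (2.1) with constant $\alpha$. Then for each $y_1^*\in\widehat N(\bar y;F(\bar x))$ with $\|y_1^*\|\le\alpha\psi'(0)$, there is $y_2^*\in K^+\cap\mathbb B_{Y^*}$ such that*
$$0\in D_N^*F(\bar x,\bar y)(y_2^*-y_1^*)+N(\bar x;\Omega).$$

*Proof.* The function $s:=d(\cdot,-K)$ is continuous and sublinear, and $s\ge\Delta(\cdot,-K)$. Hence
$$s(y-\bar y)\ge\alpha\psi(d(y,F(\bar x)))\qquad\text{for all } y\in F(\Omega\cap U). \tag{4.2}$$
For such a point $y\ne\bar y$, put $r:=\|y-\bar y\|$ and $\rho:=d(y,F(\bar x))\le r$. Choose $w\in F(\bar x)$ with $\|y-w\|\le\rho+r^2$. Since $\|w-\bar y\|\le2r+r^2$, the definition of $\widehat N$ gives $\langle y_1^*,w-\bar y\rangle\le o(r)$ as $r\to0$. Therefore
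$$\langle y_1^*,y-\bar y\rangle\le\alpha\psi'(0)(\rho+r^2)+o(r)=\alpha\psi(\rho)+o(r)\le s(y-\bar y)+o(r).$$
This is (4.1) for $p:=s-y_1^*$ and $G=F$. With $y^*$ from Lemma 4.1, the required inclusion holds for $y_2^*:=y^*+y_1^*\le s$. Finally, $s\le\|\cdot\|$ gives $\|y_2^*\|\le1$, and $s=0$ on $-K$ gives $y_2^*\in K^+$. $\square$

For solid cones we use, as in [8, 15], the Gerstewitz functional
$$\varphi_e(y):=\inf\{\lambda\in\mathbb R\mid y\in\lambda e-K\},\qquad e\in\operatorname{int}K.$$
It is finite, continuous and sublinear, and $\varphi_e(y)\le\lambda$ if and only if $y\in\lambda e-K$; see [11, Section 2.3].

In the next theorem, part (i) with $G=\mathcal E_F$ is [15, Theorem 4.6]. Part (ii) gives [15, Theorems 4.9 and 4.10], and shows that the constant $\gamma$ in those statements can be taken to be $\alpha/\|e\|$.

**Theorem 4.3.** (Subdifferential and solid cone forms) *Let $G$ be $F$ or $\mathcal E_F$. Keep the assumptions of Theorem 4.2, but impose the Lipschitz-like and closed graph conditions on $G$ instead of $F$. Let $y_1^*\in\widehat N(\bar y;G(\bar x))$. Then*
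$$0\in D_N^*G(\bar x,\bar y)(y_2^*-y_1^*)+N(\bar x;\Omega)$$
*holds*

*(i) for some $y_2^*\in K^+\cap\mathbb B_{Y^*}$, if $\|y_1^*\|\le\alpha\psi'(0)$;*

*(ii) for some $y_2^*\in K^+$ with $\langle y_2^*,e\rangle=1$, if $e\in\operatorname{int}K$ and $\|y_1^*\|\le\alpha\psi'(0)/\|e\|$.*

*Proof.* In case (i), keep $s=d(\cdot,-K)$. In case (ii), take $s=\varphi_e$. For $y\in F(\Omega\cap U)$ we have $\Delta(y-\bar y,-K)\ge0$, so $y-\bar y\notin-\operatorname{int}K$, and thus $\lambda:=\varphi_e(y-\bar y)\ge0$. Since $y-\bar y-\lambda e\in-K$, we get $d(y-\bar y,-K)\le\lambda\|e\|$. So in case (ii), inequality (4.2) holds with $\alpha/\|e\|$ in place of $\alpha$.

In both cases $s$ is sublinear and $s\le0$ on $-K$. For $k\in K$ we therefore have
$$s(y+k-\bar y)\ge s(y-\bar y),\qquad\text{while}\qquad d(y+k,F(\bar x)+K)\le d(y,F(\bar x)).$$
As $\psi$ is nondecreasing, (4.2) passes from $F$ to $G$.

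Apart from its last sentence, the proof of Theorem 4.2 uses only (4.2) and the continuity and sublinearity of $s$. It therefore gives the inclusion with some $y_2^*\le s$, and then $y_2^*\in K^+$. In case (i), $\|y_2^*\|\le1$ as before. In case (ii), the inequalities $\varphi_e(e)\le1$ and $\varphi_e(-e)\le-1$ give $\langle y_2^*,e\rangle=1$. $\square$

**Remark 4.1.** If $\operatorname{dom}G\subset\Omega$, the Lipschitz-like assumption can be omitted from Lemma 4.1, and hence from both theorems. Indeed, for $(x,y,u)\in S$, inequality (4.1) then applies to $(x,y)$ itself, and the proof works with $\ell=0$. This covers maps given only on $\Omega$, as well as the case $\Omega=X$ noted in [15, Remark 4.4].

**Remark 4.2.** Lemma 4.1 combines Clarke's exact penalization [6, Proposition 2.4.3] with the usual doubling of variables; see [4]. The choice of $w$ in Theorem 4.2 is the standard argument relating Fréchet normals to the distance function; see [14, Section 1.3]. The simplification comes from making both estimates before passing to dual spaces. The function to be minimized is then convex and the set is a product, so no difference rule, chain rule or intersection rule is needed. Nor is there a singular case to exclude by a qualification condition, as there is in the approach of [7]. The remaining input, Theorem 2.1, already underlies the limiting sum rule, which is one of the four tools used in [15].

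## References

[1] M. Apetrii, M. Durea, and R. Strugariu, A new penalization tool in scalar and vector optimizations, Nonlinear Anal. **107** (2014), pp. 22-33.

[2] T.Q. Bao and B.S. Mordukhovich, Variational principles for set-valued mappings with applications to multiobjective optimization, Control Cybern. **36** (2007), pp. 531-562.

[3] T.Q. Bao and B.S. Mordukhovich, Necessary conditions for super minimizers in constrained multiobjective optimization, J. Glob. Optim. **43** (2009), pp. 533-552.

[4] J.M. Borwein and Q.J. Zhu, Techniques of Variational Analysis, Springer, New York, (2005).

[5] J.M. Borwein and D.M. Zhuang, Super efficiency in vector optimization, Trans. Amer. Math. Soc. **338** (1993), pp. 105-122.

[6] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, (1983).

[7] N.D. Cuong, A.Y. Kruger, and N.H. Thao, Extremality of families of sets and set-valued optimization, arXiv:2407.20473, (2024).

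[8] M. Durea and R. Strugariu, Necessary optimality conditions for weak sharp minima in set-valued optimization, Nonlinear Anal. **73** (2010), pp. 2148-2157.

[9] M. Durea and R. Strugariu, On parametric vector optimization via metric regularity of constraint systems, arXiv:1102.0421, (2011).

[10] M. Fabian, Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss, Acta Univ. Carolin. Math. Phys. **30** (1989), pp. 51-56.

[11] A. Göpfert, H. Riahi, C. Tammer, and C. Zălinescu, Variational Methods in Partially Ordered Spaces, Springer, (2003).

[12] T.X.D. Ha, Optimality conditions for several types of efficient solutions of set-valued optimization problems, in Nonlinear Analysis and Variational Problems, P. Pardalos, Th.M. Rassias, and A.A. Khan, eds., Springer, (2010), pp. 305-324.

[13] T. Jabarootian and J. Zafarani, Characterizations of preinvex and prequasiinvex set-valued maps, Taiwanese J. Math. **13** (2009), pp. 871-898.

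[14] B.S. Mordukhovich, Variational Analysis and Generalized Differentiation I: Basic Theory, Grundlehren Math. Wiss. **330**, Springer, Berlin, (2006).

[15] M. Oveisiha and J. Zafarani, Super efficient solutions for set-valued maps, Optimization (2012), DOI: 10.1080/02331934.2012.712119.

[16] W.D. Rong and Y.N. Wu, Characterizations of super efficiency in cone-convexlike vector optimization with set-valued maps, Math. Meth. Oper. Res. **48** (1998), pp. 247-258.
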